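# A Converse to the Value Bounds for Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

# Abstract

The bisimulation metric $m$ of a finite Markov decision process (MDP) with discount factor $\gamma$ bounds differences of optimal values. We prove a converse. A *task* is a finite-state decision problem that drives the MDP through its actions and pays non-expansive functions of its rewards. Let $v(x,y)$ be the largest difference between the normalized optimal values of states $x$ and $y$ over all tasks. If every transition has at most $B$ successors, then $v\le m\le (2/\gamma)v^{1/p}$, where $p$ does not depend on the number of states. For a fixed discount factor and action set, the best exponent is $(1+o(1))\ln\ln B/\ln(1/\gamma)$ as $B\to\infty$.

With no assumption on branching, every aggregation into $k$ classes that permits near-optimal control of all tasks is a clustering in the bisimulation metric. The diameter bound has the same exponent with $k$ in place of $B$, and this too is asymptotically sharp. A version of the converse also holds for compact continuous MDPs with polynomial covering numbers. The proof builds a scoring rule for states out of Gaussian channels.

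# Chapter 1. Introduction

The following situations raise a common question.

- *A reusable model.* A simulator is compressed once and then used for planning under objectives that are not known in advance. Which states can safely be merged?
- *A learned representation.* An agent acts well on many objectives while seeing only a coarse code for its state. What must that code have retained?
- *A paid forecaster.* An observer knows the state of a system, while her employer sees only the rewards it emits. How strongly can the employer penalize a false report of the state?

Ferns [10], and Ferns, Panangaden and Precup [11], gave a sufficient condition for merging states. They constructed a bisimulation metric $m$ and showed that nearby states have nearby optimal values. The experiments in [10] measure the slack in the resulting aggregation bound. These results leave open whether the distinctions drawn by $m$ are ones that a reward-maximizing agent needs.

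For a single objective they are not, since very different states can share an optimal value. The meaningful question concerns all objectives at once. The logical characterization of $m$ [10, Theorem 3.1.9] does not answer it. That logic can negate a subformula, and so can alternate maximization with minimization, whereas an agent only maximizes.

We compare $m$ with the *task distance* $v$, the largest gap in optimal value that a single-agent task can produce (Definition 3.1.1). For $H\ge0$ put

$$p(H)=4+\frac{\ln\big(2^{31}|A|(1+H)\big)}{\ln(1/\gamma)},\tag{1.1}$$

where $A$ is the action set. We show that in every finite MDP whose transition distributions have entropy at most $H$,

$$v\;\le\; m\;\le\;\frac2\gamma\,v^{1/p(H)}.$$

For fixed $\gamma$ and $A$, the exponent is optimal up to a factor $1+o(1)$ as $H\to\infty$. The constant $2^{31}$ has not been optimized.

The entropy need only be measured at a finite resolution. This gives a consequence for arbitrary finite MDPs. If a partition into $k$ classes permits $\eta$-optimal control of every task, then each class has $m$-diameter at most $(2/\gamma)(4\eta)^{1/p(\ln k)}$. In this quantitative sense, clustering by the bisimulation metric is necessary as well as sufficient for task-independent aggregation.

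## 1.1 Outline

- Chapter 2 recalls the metric and some facts about Gaussian channels.
- Chapter 3 defines tasks, proves the converse bound, and applies it to aggregation and to continuous state spaces.
- Chapter 4 constructs MDPs showing that the exponents are sharp.
- Chapter 5 discusses related work and open questions.

# Chapter 2. Background

We write $\mu(f)$ for the expectation of $f$ under $\mu$. Entropy, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. The word "metric" includes pseudometrics.

## 2.1 Markov Decision Processes and Their Metrics

A finite MDP $M$ has finite sets $S$ and $A$ of states and actions, transition distributions $P^a_x$ on $S$, and rewards $r^a_x\in[0,1]$. Its *branching factor* is the largest size of the support of any $P^a_x$. We fix a discount factor $\gamma\in(0,1)$. All MDPs are finite except in Section 3.5.

For a metric $d$ on $S$, the Kantorovich distance $d(\mu,\nu)$ is the least expected distance under a coupling of $\mu$ and $\nu$. By duality, it equals the maximum of $|\mu(f)-\nu(f)|$ over $d$-non-expansive functions $f$. Set $m_0=0$ and

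$$m_{i+1}(x,y)=\max_{a\in A}\Big((1-\gamma)|r^a_x-r^a_y|+\gamma\,m_i(P^a_x,P^a_y)\Big).\tag{2.1}$$

The iterates increase to a fixed point $m\le1$, and $m-m_i\le\gamma^i$ [10, Sections 3.1.4 and 3.3]. This is the *bisimulation metric*, with the weights $c_R=1-\gamma$ and $c_T=\gamma$ used in the experiments of [10].

We write $\operatorname{cov}(\delta)$ for the least number of sets of $m$-diameter at most $\delta$ that cover $S$.

## 2.2 Gaussian Channels

Let $e$ map $S$ into a Euclidean space, and put $D(x,y)=\|e(x)-e(y)\|^2$. For $t>0$, a random state $X$ is observed through

$$Y=\sqrt t\,e(X)+G,$$

where $G$ is an independent standard Gaussian vector. Let $\Gamma_x$ be the law of $Y$ given $X=x$, and let $\Gamma_\pi=\sum_x\pi(x)\Gamma_x$. Write $I_t(\mu)=I(X;Y)$ when $X$ has law $\mu$.

To compare two distributions $\mu$ and $\nu$ we use the following *mixture experiment*. Draw a fair sign $\sigma$, and draw $X$ from $\mu$ if $\sigma=1$ and from $\nu$ otherwise. Put $J_t(\mu,\nu)=I(\sigma;Y)$. The chain rule gives

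$$J_t(\mu,\nu)=I_t\Big(\frac{\mu+\nu}2\Big)-\frac{I_t(\mu)+I_t(\nu)}2.\tag{2.2}$$

The following facts are standard.

**Lemma 2.2.1.**

1. *$I_t(\mu)=\min_\pi\sum_x\mu(x)\mathrm{KL}(\Gamma_x\|\Gamma_\pi)$, and $\pi=\mu$ attains the minimum. If $D\le\delta$ on the support of $\mu$, then $I_t(\mu)\le t\delta/2$.*
2. *If $X'$ is a conditionally independent copy of $X$ given $Y$, then $\mathbb E\,D(X,X')\le 4I(X;Y)/t$.*
3. *$\mathbb E\big[\mathbb E[\sigma\mid Y]^2\big]\le2J_t(\mu,\nu)$.*
4. *$J_t$ is the square of a metric that embeds isometrically in a Hilbert space.*

*Proof.* The sum in item 1 equals $I_t(\mu)+\mathrm{KL}(\Gamma_\mu\|\Gamma_\pi)$. For the second assertion, take $\pi$ to be a point mass in the support and use $\mathrm{KL}(\Gamma_x\|\Gamma_y)=tD(x,y)/2$.

For item 2, let $\operatorname{mmse}(t)=\mathbb E\|e(X)-\mathbb E[e(X)\mid Y]\|^2$, which is nonincreasing in $t$. The identity of Guo, Shamai and Verdú [16] states that $I(X;Y)=\frac12\int_0^t\operatorname{mmse}(s)\,ds$. Hence $\mathbb E\,D(X,X')=2\operatorname{mmse}(t)\le4I(X;Y)/t$.

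Item 3 is Pinsker's inequality applied to the conditional law of $\sigma$ given $Y$.

Item 4 holds because $J_t(\mu,\nu)$ is the Jensen–Shannon divergence of $\Gamma_\mu$ and $\Gamma_\nu$ [14]. Explicitly, substitute their densities for $\alpha$ and $\beta$ in

$$\frac\alpha2\ln\frac{2\alpha}{\alpha+\beta}+\frac\beta2\ln\frac{2\beta}{\alpha+\beta}=\frac14\int_0^\infty\big(e^{-\alpha s}-e^{-\beta s}\big)^2\frac{ds}{s^2}$$

and integrate. □

# Chapter 3. A Converse Bound for Optimal Values

## 3.1 Tasks

A task is a finite controller placed on top of the MDP, in the spirit of a reward machine [20]. The agent sees the state of the MDP, but the task sees only its rewards. A task that could read the names of states would separate even bisimilar ones.

**Definition 3.1.1.** A *task* $T$ consists of:

- a finite set $W$ of *modes*;
- for each mode $w$, a nonempty finite set $U_w$ of *decisions*;
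- for each decision $u$, a distribution $\lambda_u$ on $A\times W$;
- for each decision $u$ and action $a$, a non-expansive *payment* $g_{u,a}:[0,1]\to\mathbb R$.

In state $x$ and mode $w$, the agent chooses $u\in U_w$ and a pair $(a,w')$ is drawn from $\lambda_u$. The agent receives $g_{u,a}(r^a_x)$, the state moves according to $P^a_x$, and the mode becomes $w'$.

This is an ordinary finite MDP on $S\times W$. Its optimal values, normalized by $1-\gamma$, satisfy $V^T(x,w)=\max_{u\in U_w}Q^T(x,u)$, where

$$Q^T(x,u)=\sum_{a,w'}\lambda_u(a,w')\Big((1-\gamma)g_{u,a}(r^a_x)+\gamma P^a_x\big(V^T(\cdot,w')\big)\Big).\tag{3.1}$$

The original control problem is the task with one mode, one decision for each action, and identity payments.

Let $\mathcal V$ be the set of all functions $V^T(\cdot,w)$, over all tasks and modes. The *task distance* is

$$v(x,y)=\sup_{f\in\mathcal V}|f(x)-f(y)|.$$

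**Lemma 3.1.2.** *We have $v\le m$. The set $\mathcal V$ contains $0$ and every $Q^T(\cdot,u)$. It is closed under adding constants, finite maxima and finite convex combinations. If $f\in\mathcal V$, $a\in A$ and $g$ is non-expansive, then $\mathcal V$ contains the backup*

$$x\mapsto(1-\gamma)g(r^a_x)+\gamma P^a_x(f).$$

*Proof.* By (3.1) and the fixed point equation for $m$, value iteration from $0$ preserves $m$-non-expansiveness in the state. Thus $v\le m$.

Zero payments give the function $0$. For the other claims, take the disjoint union of the tasks involved and add one new mode, as follows.

- For $Q^T(\cdot,u)$, the new mode offers only $u$.
- To add a constant $c$, it offers copies of the old decisions with payments raised by $c/(1-\gamma)$.
- For a maximum, it offers the union of the decision sets.
- For $\beta f_1+(1-\beta)f_2$, it offers all pairs $(u_1,u_2)$, with distribution $\beta\lambda_{u_1}+(1-\beta)\lambda_{u_2}$. The payment for $a$ is the average of $g_{u_1,a}$ and $g_{u_2,a}$, weighted by their contributions to the probability of $a$.
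- For a backup, it offers one decision, which plays $a$, pays $g$, and enters the mode realizing $f$. □

**Remark 3.1.3.** Requiring payments to lie in $[0,1]$ would reduce $v$ by at most a factor $4/(1-\gamma)$. Indeed, potential-based shaping [17] subtracts $V^T(x_0,w)$ from the values in mode $w$, for a fixed state $x_0$, and leaves all values in $[-1,1]$. Delete the decisions that are nowhere optimal. Each remaining decision has expected payment at most $(1+\gamma)/(1-\gamma)$ in absolute value at some state. Constant shifts of mean zero make its payments at that state equal across actions, and then $|g_{u,a}|\le2/(1-\gamma)$. Finally, multiply by $(1-\gamma)/4$ and add $1/2$.

The converse bound depends on how much information a single transition reveals.

**Definition 3.1.4.** For $\delta\ge0$, let $H_\delta(\mu)$ be the least entropy of the distribution induced by $\mu$ on a partition of $S$ into sets of $v$-diameter at most $\delta$. Put $H_\delta(M)=\max_{x,a}H_\delta(P^a_x)$.

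The partition into singletons shows that $H_\delta(M)$ is at most the largest entropy of a transition distribution. In particular, it is at most $\ln B$ when the branching factor is $B$. Since $v\le m$, it is also at most $\ln\operatorname{cov}(\delta)$.

**Theorem 3.1.5.** *Let $M$ be a finite MDP, let $\delta\ge0$, and let $H\ge H_\delta(M)$. With $p(H)$ as in (1.1), all states $x,y$ satisfy*

$$m(x,y)\le\frac2\gamma\,\max\big(v(x,y),\delta\big)^{1/p(H)}.$$

*In particular, if the branching factor is at most $B$, then $v\le m\le(2/\gamma)\,v^{1/p(\ln B)}$.*

The proof occupies the next two sections.

## 3.2 Regret Kernels

A separate task for each pair of states is too weak an induction hypothesis. We instead construct a scoring rule. The agent reports a state $y$ and is assigned a task that depends on the report. If the true state is $x$, this report costs it $D(x,y)$.

**Definition 3.2.1.** A function $D:S\times S\to[0,\infty)$ is a *regret kernel* if:

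1. $D(x,y)=\|e(x)-e(y)\|^2$ for some map $e$ into a Euclidean space;
2. there is $\Psi:S\to\mathbb R$ such that $f_y=\Psi-D(\cdot,y)$ belongs to $\mathcal V$ for every $y\in S$.

**Lemma 3.2.2.** *The regret kernels form a convex set containing $0$. Every regret kernel satisfies $D\le v\le1$. For each action $a$, the function*

$$R^a(x,y)=\tfrac12(1-\gamma)(r^a_x-r^a_y)^2$$

*is a regret kernel.*

*Proof.* Convexity follows from Lemma 3.1.2 and from taking direct sums of scaled embeddings. Next,

$$2D(x,y)=\big(f_x(x)-f_x(y)\big)+\big(f_y(y)-f_y(x)\big)\le2v(x,y).$$

Finally, $-R^a(\cdot,y)$ is the backup of $0$ with $g(r)=-(r-r^a_y)^2/2$, which is non-expansive on $[0,1]$. So we may take $\Psi=0$. □

The main construction moves a regret kernel one step back in time.

**Lemma 3.2.3.** *Let $D$ be a regret kernel, and define $J_t$ using its embedding $e$. For every $a\in A$ and $t>0$,*

$$D^{a,t}(x,y)=\frac{4\gamma}{t}\,J_t(P^a_x,P^a_y)$$

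*is a regret kernel.*

*Proof.* The first condition follows from Lemma 2.2.1(4), since $S$ is finite.

For the second, let $\pi$ be a distribution on $S$ and define

$$k_\pi(x)=\Psi(x)-\frac2t\,\mathrm{KL}(\Gamma_x\|\Gamma_\pi).$$

We claim that $k_\pi\in\mathcal V$. Writing out the Gaussian densities gives

$$-\mathrm{KL}(\Gamma_x\|\Gamma_\pi)=\mathbb E\ln\sum_y\pi(y)\exp\Big(-\frac t2D(x,y)+\sqrt t\,\langle G,e(y)-e(x)\rangle\Big).$$

The term $\langle G,e(x)\rangle$ comes out of the logarithm and has mean zero. Hence $k_\pi(x)=F(\mathbf f(x))$, where $\mathbf f(x)=(f_y(x))_{y\in S}$ and

$$F(\xi)=\frac2t\,\mathbb E\ln\sum_y\pi(y)\exp\Big(\frac t2\xi_y+\sqrt t\,\langle G,e(y)\rangle\Big).$$

The function $F$ is convex and differentiable, and its gradient is everywhere a probability vector. By convexity,

$$k_\pi(x)=\max_{z\in S}\Big(F(\mathbf f(z))+\big\langle\nabla F(\mathbf f(z)),\,\mathbf f(x)-\mathbf f(z)\big\rangle\Big).$$

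As a function of $x$, each term is a constant plus a convex combination of the $f_y$. The claim follows from Lemma 3.1.2.

Now put $\Phi(\mu)=\max_\pi\mu(k_\pi)$. By Lemma 2.2.1(1), the maximum is attained at $\pi=\mu$, and $\Phi(\mu)=\mu(\Psi)-(2/t)I_t(\mu)$. Equation (2.2) becomes

$$\frac4tJ_t(\mu,\nu)=\Phi(\mu)+\Phi(\nu)-2\Phi\Big(\frac{\mu+\nu}2\Big).$$

Set $\Psi'(x)=\gamma\Phi(P^a_x)$. For fixed $y$ we obtain

$$\Psi'(x)-D^{a,t}(x,y)=\max_\pi\Big(\gamma P^a_x(k_\pi)+\gamma P^a_y(k_\pi)-\gamma\Phi(P^a_y)\Big).$$

It suffices to let $\pi$ range over the finite set $\{(P^a_z+P^a_y)/2:z\in S\}$. Each term is a backup of $k_\pi$ plus a constant, so the maximum lies in $\mathcal V$. □

## 3.3 Bounds for the Metric

Fix $\delta\ge0$ and $H\ge H_\delta(M)$, and put

$$h=1+H,\qquad K=2^{31}|A|h.$$

We first show that the channel locates the next state with an accuracy that does not depend on $|S|$.

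**Lemma 3.3.1.** *Let $D$ be a regret kernel. In the mixture experiment for two transition distributions of $M$, let $X'$ be a conditionally independent copy of $X$ given $Y$. Then*

$$\mathbb E\,D(X,X')\le\frac{4h}t+2\delta.$$

*Proof.* Choose an optimal partition in Definition 3.1.4 for each of the two distributions. Let $\Lambda$ record $\sigma$ together with the class of $X$ in the corresponding partition. The entropy of $\Lambda$ is at most $\ln2+H\le h$. Given $\Lambda$, the state $X$ lies in a set on which $D\le v\le\delta$. By the chain rule and Lemma 2.2.1(1),

$$I(X;Y)=I(\Lambda;Y)+I(X;Y\mid\Lambda)\le h+t\delta/2.$$

Now apply Lemma 2.2.1(2). □

Next we recover differences of expectations from observations at a sequence of noise levels.

**Lemma 3.3.2.** *Let $t_0>t_1>\cdots$ tend to $0$, and let $Y_j$ be the observation with parameter $t_j$ in the mixture experiment for $\mu$ and $\nu$. For $f:S\to\mathbb R$, put $s_j=\big(\mathbb E\operatorname{Var}(f(X)\mid Y_j)\big)^{1/2}$. Then*

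$$|\mu(f)-\nu(f)|\le2s_0+2\sum_{j\ge0}s_{j+1}\sqrt{2J_{t_j}(\mu,\nu)}.$$

*Proof.* We may obtain $Y_{j+1}$ by scaling $Y_j$ and adding independent Gaussian noise. Then $\sigma,X,Y_0,Y_1,\ldots$ is a Markov chain. Consequently $\sigma_j=\mathbb E[\sigma\mid Y_j]$ and $\hat f_j=\mathbb E[f(X)\mid Y_j]$ are reverse martingales. By the Cauchy–Schwarz inequality,

$$\big|\mathbb E[\sigma f(X)]-\mathbb E[\sigma_0\hat f_0]\big|=\big|\mathbb E[\sigma(f(X)-\hat f_0)]\big|\le s_0$$

and

$$\big|\mathbb E[\sigma_j\hat f_j]-\mathbb E[\sigma_{j+1}\hat f_{j+1}]\big|=\big|\mathbb E[\sigma_j(\hat f_j-\hat f_{j+1})]\big|\le\|\sigma_j\|_2\,s_{j+1}.$$

The last step uses that $\hat f_j-\hat f_{j+1}$ is a conditional expectation of $f(X)-\hat f_{j+1}$.

By Lemma 2.2.1(3), $\|\sigma_j\|_2^2\le2J_{t_j}(\mu,\nu)$. This tends to $0$ by (2.2) and Lemma 2.2.1(1), so $\mathbb E[\sigma_j\hat f_j]\to0$. Sum the inequalities and use $\mu(f)-\nu(f)=2\,\mathbb E[\sigma f(X)]$. □

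We can now follow the iteration (2.1). The exponent $4$ in the next lemma stays fixed, and each iteration costs only a factor $K$.

**Lemma 3.3.3.** *For every $i\ge0$ and every positive $\theta\ge\delta$, there is a regret kernel $D$ such that, for all $x,y$,*

$$D(x,y)\le\theta\quad\Longrightarrow\quad m_i(x,y)^4\le K^i\theta.$$

*Proof.* The zero kernel works if $i=0$ or $\theta\ge1$. Assume the statement for $i$, and let a positive threshold $\theta'\ge\delta$ be given for $i+1$. Put

$$\theta=\frac{|A|h}{\gamma}\,\theta',\qquad\rho=(K^i\theta)^{1/4}.$$

*Step 1: combining thresholds.* For $j\ge0$, let $D_j$ be the kernel supplied for $m_i$ at threshold $16^j\theta$, with $D_j=0$ once $16^j\theta\ge1$. The finite sum $D=\sum_j2^{-j-1}D_j$ is a regret kernel.

If $D(x,y)\le8^j\theta/2$, then $D_j(x,y)\le16^j\theta$, and so $m_i(x,y)\le2^j\rho$. The least such $j$ either is $0$ or satisfies $8^j<16D(x,y)/\theta$. Therefore, for all $x,y$,

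$$m_i(x,y)\le\rho\Big(1+\frac{16D(x,y)}\theta\Big)^{1/3}.\tag{3.2}$$

*Step 2: the new kernel.* Use the channel defined by $D$, with $t_j=h/(512^j\theta)$. Choose $j_0\ge0$ with $2^{j_0}\ge h/\theta$, and define

$$D'=\frac1{2|A|}\sum_{a\in A}\Big(R^a+\sum_{j=0}^{j_0}2^{-j-1}D^{a,t_j}\Big).$$

The weights sum to at most $1$, so $D'$ is a regret kernel by Lemmas 3.2.2 and 3.2.3.

Suppose that $D'(x,y)\le\theta'$, and fix an action $a$. For $j\le j_0$, the coefficient of $J_{t_j}(P^a_x,P^a_y)$ in $D'(x,y)$ is exactly $256^j\theta'$. For $j>j_0$, the bound $D\le1$ gives $J_{t_j}\le t_j/2\le256^{-j}$. Thus

$$J_{t_j}(P^a_x,P^a_y)\le256^{-j}\qquad\text{for every }j\ge0.\tag{3.3}$$

*Step 3: transitions.* Let $f$ be $m_i$-non-expansive, and consider the mixture experiment for $P^a_x$ and $P^a_y$ with parameter $t_j$. Since $\delta\le\theta$, Lemma 3.3.1 gives $\mathbb E\,D(X,X')\le6\cdot512^j\theta$. By (3.2) and Jensen's inequality,

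$$s_j^2=\tfrac12\mathbb E\big(f(X)-f(X')\big)^2\le\tfrac12\rho^2\big(97\cdot512^j\big)^{2/3}\le\big(4\cdot8^j\rho\big)^2.$$

Apply Lemma 3.3.2 with (3.3), and maximize over $f$. This yields

$$m_i(P^a_x,P^a_y)\le8\rho+64\sqrt2\,\rho\sum_{j\ge0}2^{-j}\le190\rho.$$

*Step 4: rewards.* The term $R^a$ in $D'$ gives

$$\big((1-\gamma)|r^a_x-r^a_y|\big)^4\le(1-\gamma)(r^a_x-r^a_y)^2\le4|A|\theta'\le4\gamma\theta.$$

Hence $(1-\gamma)|r^a_x-r^a_y|\le2\gamma^{1/4}\rho$.

Since $a$ was arbitrary and $\gamma\le\gamma^{1/4}$, equation (2.1) gives $m_{i+1}(x,y)\le192\gamma^{1/4}\rho$. As $192^4<2^{31}$,

$$m_{i+1}(x,y)^4\le192^4|A|h\,K^i\theta'\le K^{i+1}\theta'.\qquad\square$$

**Corollary 3.3.4.** *Let $0<\epsilon<1$, and suppose that $\theta=(\gamma\epsilon/2)^{p(H)}$ is at least $\delta$. There is a regret kernel $D$ such that $D(x,y)\le\theta$ implies $m(x,y)\le\epsilon$.*

*Proof.* Let $i$ be least with $\gamma^i\le\epsilon/2$, so that $\gamma^i>\gamma\epsilon/2$. By (1.1), $K=\gamma^{-(p(H)-4)}$. It follows that $K^i\theta\le(\gamma\epsilon/2)^4$. For the kernel of Lemma 3.3.3, $D(x,y)\le\theta$ therefore implies $m(x,y)\le m_i(x,y)+\gamma^i\le\epsilon$. □

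*Proof of Theorem 3.1.5.* Let $\epsilon$ be any number larger than the claimed bound. If $\epsilon\ge1$, then $m(x,y)\le\epsilon$. Otherwise $\theta=(\gamma\epsilon/2)^{p(H)}$ exceeds both $\delta$ and $v(x,y)$. The kernel of Corollary 3.3.4 satisfies $D(x,y)\le v(x,y)\le\theta$, so again $m(x,y)\le\epsilon$. □

## 3.4 State Aggregation

The *regret* of a distribution over $U_w$ at a state $x$ is the expectation of $V^T(x,w)-Q^T(x,u)$. A policy that starts with this distribution loses at least that much. Our construction gives one task that detects every large merge at its first decision.

**Theorem 3.4.1.** *Let $M$ be a finite MDP, let $H\ge H_\delta(M)$ and $0<\epsilon<1$, and suppose that $\theta=(\gamma\epsilon/2)^{p(H)}\ge\delta$. There are a task and a mode $w$ such that, whenever $m(x,y)>\epsilon$, every distribution over $U_w$ has regret greater than $\theta/4$ at $x$ or at $y$.*

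*Proof.* Take $D$ from Corollary 3.3.4, with its functions $\Psi$ and $f_z$. Let $w$ offer all decisions of the modes realizing the $f_z$. Its value is $\max_zf_z=\Psi$.

A decision taken from the mode for $f_z$ has regret at least $D(x,z)$ at $x$ and at least $D(y,z)$ at $y$. Since $\sqrt D$ is a metric,

$$D(x,z)+D(y,z)\ge D(x,y)/2>\theta/2.$$

Now average over the decision. □

Call a partition of $S$ *$\eta$-sufficient* if every task has a policy that sees only the mode and the class of the current state, and whose normalized value is within $\eta$ of $V^T$ everywhere. The policy may be randomized. The next theorem makes no assumption on the transitions.

**Theorem 3.4.2.** *Let the states of a finite MDP be partitioned into $k$ classes.*

1. *If every class has $v$-diameter at most $\epsilon$, then the partition is $2\epsilon/(1-\gamma)$-sufficient. In particular, this holds if every class has $m$-diameter at most $\epsilon$.*
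2. *If the partition is $\eta$-sufficient, then every class has $m$-diameter at most*
$$\frac2\gamma\,(4\eta)^{1/p(\ln k)}.$$

*Proof.* Item 1 is the usual aggregation argument. In each class, take a decision that is optimal for a fixed representative. Both $V^T(\cdot,w)$ and $Q^T(\cdot,u)$ belong to $\mathcal V$, so the regret at each step is at most $2\epsilon$. The total loss is the expected discounted sum of these regrets.

For item 2, let $x$ and $y$ share a class, and let $f\in\mathcal V$ satisfy $\Delta=f(x)-f(y)>0$. Form a mode that offers the decisions realizing $f$, together with one decision of constant value $(f(x)+f(y))/2$. A policy that sees only classes chooses the constant with the same probability $\beta$ at both states. Its regrets at $x$ and $y$ are at least $\beta\Delta/2$ and $(1-\beta)\Delta/2$, so $\Delta\le4\eta$.

Every class thus has $v$-diameter at most $4\eta$. The partition itself then shows that $H_{4\eta}(M)\le\ln k$. Apply Theorem 3.1.5 with $\delta=4\eta$. □

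The proof of item 2 concerns only the first decision. It therefore also covers policies that remember the classes they have seen.

## 3.5 Continuous State Spaces

Call an MDP *compact continuous* if $S$ is a compact metric space, $A$ is finite, and $r^a_x$ and $P^a_x$ are respectively continuous and weakly continuous in $x$. Such processes are among those studied in [12], and they include finite MDPs.

Each $m_i$ is continuous by induction, and so is the uniform limit $m$. Tasks are defined as before, and the proof of $v\le m$ is unchanged.

**Corollary 3.5.1.** *Suppose that a compact continuous MDP satisfies $\operatorname{cov}(\delta)\le(c/\delta)^d$ for all $\delta\in(0,1]$, where $c\ge1$. If $v(x,y)\le\delta\le1$ and $\delta>0$, then*

$$m(x,y)\le\frac2\gamma\,\delta^{1/p(d\ln(c/\delta))}.$$

*In particular, for fixed $\gamma,A,c,d$ and as $v\to0$,*

$$m\le v^{(1-o(1))\ln(1/\gamma)/\ln\ln(1/v)}.$$

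*Proof.* The case $\delta=1$ is trivial. By continuity of the bound in $\delta$, we may assume $v(x,y)<\delta<1$. Choose $\zeta>0$ with $v(x,y)+2\zeta<\delta$.

Partition $S$ into finitely many Borel sets of $m$-diameter at most $(1-\gamma)\zeta$, and write $[z]$ for the class of $z$. Form a finite MDP $M'$ on the classes, using the rewards and projected transitions of representatives.

In the disjoint union of the two MDPs, let $\kappa=\sup_zm(z,[z])$. Passing through the representative of $[z]$, and coupling each successor with its class, gives $\kappa\le(1-\gamma)\zeta+\gamma\kappa$. So $\kappa\le\zeta$. Since $v\le m$, passing to classes changes both $m$ and $v$ by at most $2\zeta$.

It follows that $v([x],[y])\le\delta$ and $H_\delta(M')\le d\ln(c/(\delta-2\zeta))$. Apply Theorem 3.1.5 to $M'$ and let $\zeta\to0$. □

The covering hypothesis holds, for example, when $S\subset\mathbb R^d$ and $m$ is bounded by a multiple of Euclidean distance.

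# Chapter 4. Tightness of the Bounds

Let $p^*(\gamma,A,B)$ be the infimum of the exponents $p>0$ for which some constant $C$ satisfies $m\le Cv^{1/p}$ in every finite MDP with action set $A$ and branching factor at most $B$. Theorem 3.1.5 gives $p^*\le p(\ln B)$.

Both constructions below use a chain of situations along which every task value increases. The total increase is bounded, so two interleaved averages along the chain have nearly equal values. The metric nevertheless keeps them apart.

## 4.1 Dependence on the Discount Factor

**Theorem 4.1.1.** *Let $b\ge2$ be an integer. If $|A|\ge2b-1$ and $B\ge b$, then*

$$p^*(\gamma,A,B)\ge1+\frac{\ln b}{\ln(1/\gamma)}.$$

*Consequently, for fixed $|A|\ge3$ and $B\ge2$, we have $p^*=\Theta(1/(1-\gamma))$ as $\gamma\to1$.*

*Proof.* We construct distributions $\mu_i,\nu_i$ such that

$$m(\mu_i,\nu_i)=\gamma^{i+1}/2,\qquad0\le\nu_i(f)-\mu_i(f)\le(\gamma/b)^i\quad\text{for all }f\in\mathcal V.$$

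Start with absorbing states $z_0,z_1$ of rewards $0$ and $1$. All other states have reward $0$. Under every action, let $y_0$ move to $z_0$, let $y_1$ move to $z_1$, and let $y_*$ move to each with probability $1/2$.

Take $\mu_0$ concentrated at $y_*$ and $\nu_0$ uniform on $\{y_0,y_1\}$. Their distance is $\gamma/2$. By (3.1), the value at these three states is a convex function of the transition distribution, so $\mu_0(f)\le\nu_0(f)$. The difference is at most $1$.

Number the actions from $1$. Given $\mu_i$ and $\nu_i$, add states $x_0,\ldots,x_{2b-1}$. Under action $a$, the state $x_j$ moves according to $\nu_i$ if $a\le j$, and according to $\mu_i$ otherwise. Any two of these states are at distance $\gamma^{i+2}/2$. By (3.1), every $f\in\mathcal V$ satisfies

$$f(x_0)\le f(x_1)\le\cdots\le f(x_{2b-1})\le f(x_0)+\gamma(\gamma/b)^i.$$

The uniform distributions $\mu_{i+1}$ on the even indices and $\nu_{i+1}$ on the odd indices therefore have the required properties.

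At stage $i$ we have $m(x_0,x_1)=\gamma^{i+2}/2$ and $v(x_0,x_1)\le(\gamma/b)^i$. Letting $i\to\infty$ gives the lower bound. □

## 4.2 Dependence on Branching and Size

We now replace the chain of actions by a chain of increasingly informative partitions. The difficulty is to produce as many separated distributions as each stage consumes, so that the construction can be repeated at every time step.

**Lemma 4.2.1.** *Let $L\ge3$ and $n\ge1$ be integers, let $q$ be a prime in $[L^2,2L^2]$, and put $N=q^{2L}$. There is an MDP in which all actions have the same effect, with branching factor at most $N^2$, at most $(n+1)N^2$ states, and rewards in $[0,1/N]$. It has states $x,y$ with*

$$m(x,y)\ge\frac\gamma{N^2}\Big(\gamma\Big(1-\frac2L\Big)\Big)^n,\qquad v(x,y)\le\Big(\frac\gamma L\Big)^n.$$

*Proof.* Let $\Omega=(\mathbb F_q^2)^L$, with coordinates $(\alpha_1,\beta_1),\ldots,(\alpha_L,\beta_L)$. There are exactly $N=|\Omega|$ polynomials over $\mathbb F_q$ of degree at most $2L$ with zero constant term. Index them as $\phi_\omega$, for $\omega\in\Omega$.

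*The partitions.* For $0\le\ell\le L$, let $\mathcal P_\ell$ partition $\Omega$ according to the first $\ell$ pairs. For $1\le\ell\le L$, let $\mathcal P_{\ell,\omega}$ partition it according to the first $\ell-1$ pairs and the value of $\beta_\ell-\phi_\omega(\alpha_\ell)$.

Then $\mathcal P_\ell$ refines $\mathcal P_{\ell,\omega}$, which refines $\mathcal P_{\ell-1}$. Within each partition the cells have equal size, and $\mathcal P_{\ell,\omega}$ has $q^{2\ell-1}$ cells.

If $\omega\ne\omega'$, $C\in\mathcal P_{\ell,\omega}$ and $C'\in\mathcal P_{\ell',\omega'}$, then

$$|C\cap C'|\le\frac2L\max(|C|,|C'|).\tag{4.1}$$

Indeed, when $\ell\ne\ell'$ the two sizes differ by a factor of at least $q^2$. When $\ell=\ell'$, a common point requires $\alpha_\ell$ to be a root of a fixed nonconstant polynomial of degree at most $2L$. This happens for at most a fraction $2L/q\le2/L$ of the points of $C$.

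*The states.* At each level $i\le n$ we construct distributions $\mu^i_\omega$, for $\omega\in\Omega$, with two properties:

- (a) for $\omega\ne\omega'$, every state in the support of $\mu^i_\omega$ is at $m$-distance at least $d_i=N^{-2}(\gamma(1-2/L))^i$ from every state in the support of $\mu^i_{\omega'}$;
- (b) $|\mu^i_\omega(f)-\mu^i_{\omega'}(f)|\le(\gamma/L)^i$ for all $\omega,\omega'$ and all $f\in\mathcal V$.

Level $0$ consists of $N$ absorbing states with rewards $j/N^2$, for $0\le j<N$. The $\mu^0_\omega$ are the point masses at these states, and both properties hold. All later states have reward $0$.

Level $i+1$ has a state $x_C$ for each cell $C$ of each $\mathcal P_{\ell,\omega}$. Its transition distribution is

$$\nu_C=\frac1{|C|}\sum_{\xi\in C}\mu^i_\xi.$$

Let $\mu^{i+1}_\omega$ be the law of $x_C$ when $\ell$ is uniform in $\{1,\ldots,L\}$ and $C$ is uniform in $\mathcal P_{\ell,\omega}$. Each level has at most $N\sum_\ell q^{2\ell-1}\le N^2$ states.

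*Property (a).* The supports of the $\mu^i_\xi$ are disjoint, so a sample from $\nu_C$ determines an index $\xi$ that is uniform in $C$. Let $C$ and $C'$ be as in (4.1). Under any coupling of $\nu_C$ and $\nu_{C'}$, the two indices differ with probability at least $1-2/L$. Thus $m(x_C,x_{C'})\ge\gamma(1-2/L)d_i=d_{i+1}$.

*Property (b).* Let $f\in\mathcal V$. By (3.1) and Lemma 3.1.2, there are finitely many constants $c_u$ and functions $f_u\in\mathcal V$, independent of $C$, such that $f(x_C)$ equals

$$\bar f(C)=\max_u\big(c_u+\gamma\nu_C(f_u)\big).$$

The same formulas define $\nu_C$ and $\bar f(C)$ for every nonempty $C\subseteq\Omega$. By (b) at level $i$, the values of $\bar f$ lie in an interval of length $\gamma(\gamma/L)^i$.

Write $\bar f(\mathcal P)$ for the average of $\bar f$ over the cells of one of our partitions. A maximum of averages is at most the average of the maxima, so

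$$\bar f(\mathcal P_{\ell-1})\le\bar f(\mathcal P_{\ell,\omega})\le\bar f(\mathcal P_\ell).$$

Averaging over $\ell$ gives, for every $\omega$,

$$\frac1L\sum_{\ell=0}^{L-1}\bar f(\mathcal P_\ell)\;\le\;\mu^{i+1}_\omega(f)\;\le\;\frac1L\sum_{\ell=1}^{L}\bar f(\mathcal P_\ell).$$

The two ends do not depend on $\omega$. They differ by $(\bar f(\mathcal P_L)-\bar f(\mathcal P_0))/L\le(\gamma/L)^{i+1}$.

Finally, add states $x$ and $y$ that move according to $\mu^n_\omega$ and $\mu^n_{\omega'}$, for some $\omega\ne\omega'$. Properties (a) and (b) give the two bounds. The number of states is at most $N+nN^2+2\le(n+1)N^2$. □

This one family matches the leading constants in Theorem 3.1.5, Corollary 3.5.1 and Theorem 3.4.2.

**Theorem 4.2.2.** *Fix $\gamma\in(0,1)$ and a nonempty finite action set $A$.*

1. *As $B\to\infty$,*
$$p^*(\gamma,A,B)=(1+o(1))\frac{\ln\ln B}{\ln(1/\gamma)}.$$
2. *There is a sequence of finite MDPs satisfying $\operatorname{cov}(\delta)\le\delta^{-3}$ for $\delta\in(0,1]$, with pairs of states for which $v\to0$ and*
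$$m\ge v^{(1+o(1))\ln(1/\gamma)/\ln\ln(1/v)}.$$
3. *The same MDPs have $\eta$-sufficient partitions into $k$ classes, with $\ln(1/\eta)/\ln\ln k\to\infty$ and $k\to\infty$, in which some class has $m$-diameter at least*
$$\eta^{(1+o(1))\ln(1/\gamma)/\ln\ln k}.$$

*Proof.* The upper bound in item 1 is Theorem 3.1.5. For the lower bound, take $L=\lfloor\ln B/(8\ln\ln B)\rfloor$, and choose $q$ by Bertrand's postulate. For large $B$ we have $N^2\le(2L^2)^{4L}\le(\ln B)^{8L}\le B$. Letting $n\to\infty$ in Lemma 4.2.1 gives

$$p^*\ge\frac{\ln(L/\gamma)}{\ln(1/\gamma)-\ln(1-2/L)}=(1-o(1))\frac{\ln\ln B}{\ln(1/\gamma)}.$$

For item 2, let $L\to\infty$ and take $n=\lceil L\ln^2L\rceil$. Then $\ln N=\Theta(L\ln L)=o(n)$, and eventually there are at most $N^3$ states. All distances are at most $1/N$, so $\operatorname{cov}(\delta)\le\delta^{-3}$. The lemma gives

$$\ln\frac1{m(x,y)}\le(1+o(1))\,n\ln\frac1\gamma,\qquad\ln\frac1{v(x,y)}\ge n\ln L.\tag{4.2}$$

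Here $v(x,y)>0$ by Theorem 3.1.5. The function $s/\ln s$ is eventually increasing, and $\ln(n\ln L)=(1+o(1))\ln L$. Hence $\ln(1/v)/\ln\ln(1/v)\ge(1-o(1))n$. Together with (4.2), this proves item 2.

For item 3, merge $x$ and $y$ and leave every other state in its own class. By Theorem 3.4.2(1), this partition is $\eta$-sufficient for $\eta=2(\gamma/L)^n/(1-\gamma)$. Since $N\le k\le N^3$, we have $\ln\ln k=(1+o(1))\ln L$. Therefore $\ln(1/\eta)/\ln\ln k=(1+o(1))n$, and (4.2) completes the proof. □

# Chapter 5. Conclusion

## 5.1 Summary

We have determined how closely the bisimulation metric tracks the optimal values of single-agent tasks. The results are:

- a Hölder equivalence between $m$ and $v$ for finite MDPs of bounded transition entropy, independent of the number of states;
- for each such MDP and each tolerance, one task that penalizes every merge exceeding that tolerance;
- for arbitrary finite MDPs, a bound on the $m$-diameter of the classes of any aggregation that serves all tasks;
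- a converse bound for compact continuous MDPs with polynomial covering numbers;
- examples matching the leading terms of the exponents for fixed $\gamma$ and $A$.

The examples also show how conservative the metric can be. With only three actions and two successors per transition, the largest task gap can be as small as a power of $m$ whose exponent is proportional to $1/(1-\gamma)$.

## 5.2 Related Work

Bisimulation metrics originate with Desharnais, Gupta, Jagadeesan and Panangaden [7] and van Breugel and Worrell [21]. The MDP metric and its forward value bounds are from [10, 11]. The inequality $v\le m$ and Theorem 3.4.2(1) are routine forms of those bounds. Ferns and Precup [13] express the metric as the optimal value function of a coupled MDP on pairs of states. Our tasks interact with a single copy of the process, and no coupling is optimized. Comparing models by their use in planning is also the idea behind value equivalence [15].

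The closest published converses that we know of are qualitative.

- Desharnais, Edalat and Panangaden [6] show that a logic without negation characterizes exact bisimilarity.
- For uncontrolled processes with a finite horizon, Backhoff-Veraguas, Bartl, Beiglböck and Eder [1] show that optimal stopping values, symmetrized causal transport and adapted transport induce the same topology. Pammer [18] uses compactness to extend the equivalence of the last two to general filtrations. For Markov chains, the bisimulation metric is a discounted adapted transport distance [3].
- Chambers and Lambert [5] elicit dynamic beliefs using nested menus under which truthful reporting is strictly optimal.

Theorems 3.1.5 and 4.2.2 give a rate, and identify its best exponent, for controlled processes with an infinite horizon.

Several ideas in the proofs come from elsewhere. Regret kernels are a quantitative form of the menus in [5], and they use the classical link between convex functions and proper scoring rules [19]. Controlling conditional variance by entropy through Gaussian observations follows Eldan [9] and El Alaoui and Montanari [8]. The lower bounds use Blackwell's principle that information cannot reduce an optimal value [2]. Their interleaving argument is related to the use of separated trees to obstruct approximation of Lipschitz functions by differences of convex functions [4].

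## 5.3 Future Work

1. **Small branching factors.** The exact value of $p^*$ for fixed $B$ remains open, as does its joint dependence on $|A|$ and $B$. The constant in (1.1) is too large for numerical use.
2. **Restricted tasks.** Our tasks are built from the MDP and may have many modes. It would be useful to know how much of the converse survives when the number of modes is bounded.
3. **Learning.** A regret kernel provides Euclidean features whose squared distances are losses in an actual task. Whether such features can be learned efficiently from trajectories is open.
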